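# Exact Parameterized Fair Allocation of Indivisible Items under Diversity Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Housing, courses and job opportunities are often divided among groups of unequal size under diversity constraints. The PRA framework of Huang, Ng, Lakshmanan and Xiao (KDD 2026) does this by greedily maximizing a welfare function with inequality-aversion parameters. Its fairness optimality is established for divisible resources. For indivisible items we show that its calibration can miss the minimum inequality by a factor linear in the number of groups.

In this paper, we close this gap for two families of metrics. Consider a partition of $M$ identical items and $K$ groups with $n\ge M$ agents in total, under diversity and box constraints. We compute parameters, separately for each partition, for which PRA returns an integer allocation of exactly minimum inequality. For every Atkinson index, this takes $O(MK^2\log K)$ real operations. For every generalized Gini index with rational weights, it takes time $M^{O(\log^2K\,\log(n\rho))}$ up to a polynomial factor, where $\rho$ is the ratio of the largest to the smallest positive weight increment. For explicitly listed agents, this is quasi-polynomial for the Gini and Bonferroni indices and for S-Gini indices with a fixed integer parameter. As in the original framework, group sizes are assumed not to bind across partitions.

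**Keywords:** Resource allocation; Inequality indices; Diversity constraints; Exact algorithms

## 1 Introduction

In resource allocation under diversity constraints, each group of agents must receive a share of the items that is close to its share of the population. Ethnic quotas in Singapore's public housing are a standard example [2]. Many allocations usually satisfy such constraints, and one would like to select the least unequal of them.

Huang et al. [1] approach this task through a parameterized welfare function, which their greedy algorithm PRA maximizes. Their central fairness result concerns divisible items: the minimizer of any inequality metric, if it has positive coordinates, maximizes welfare for suitable parameters $\alpha$ [1, Theorem 2 and Corollary 4.1]. For indivisible items, they keep the divisible parameters and state a bound on the resulting Atkinson inequality [1, Theorem 3].

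This leaves open how to reach the best *integer* allocation. The difficulty is that the metrics are not separable across groups. The Atkinson index divides by a mean that depends on the allocation. Gini-type indices also depend on how the groups are ranked, and moving one item can change many ranks.

We give exact algorithms for both families. For the Atkinson index, the optimum lies on a short parametric path. For generalized Gini indices, the optimum determines a price for each item that a group could receive. We prove that near any price level the optimum has a description of polylogarithmic length. A dynamic program then searches all such descriptions. This structural result is the main technical part of the paper.

Our contributions are the following.

- We give explicit parameters that make any positive integer allocation the unique output of PRA (Section 3.1).
- We minimize every Atkinson index exactly, under diversity and box constraints, in $O(MK^2\log K)$ real operations for $M$ items and $K$ groups (Section 3.2).
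- We show that the divisible calibration can lose a factor $\Omega(K)$ and can violate the bound stated in [1, Theorem 3]. We also show that exact optimality requires separate parameters for different partitions (Section 3.3).
- We minimize every generalized Gini index with rational weights exactly, under the same constraints. The time is quasi-polynomial in the number of agents when the positive weight increments have polynomially bounded ratios (Section 4).

The proofs are collected in Appendix A.

## 2 Preliminaries

### 2.1 Notations and Definitions

There are $K\ge2$ groups of sizes $n_1,\dots,n_K$, with $n=\sum_kn_k$, and the items are divided into partitions. Following [1], we assume that every group has more agents than it can receive items in total. The partitions can then be treated independently, so we fix one with $M\le n$ items.

An allocation is a vector $u\in\mathbb Z^K$ with sum $M$. The diversity constraints require
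$$\lambda_1Mn_k/n\le u_k\le\lambda_2Mn_k/n$$
for given $0<\lambda_1\le\lambda_2$. We allow arbitrary further lower and upper bounds on each $u_k$. The feasible set therefore has the form
$$\mathcal U=\Big\{u\in\mathbb Z^K:\ a_k\le u_k\le b_k\ \text{for all }k,\ \ \sum_ku_k=M\Big\},\qquad 1\le a_k\le b_k\le M .$$
We assume $\mathcal U\neq\emptyset$, so $M\ge K$. The per-capita share of group $k$ is $y_k=u_k/n_k$. We write $\mu(y)$ for the mean of the $K$ shares and $y_{(1)}\le\dots\le y_{(K)}$ for the sorted shares.

### 2.2 Social Welfare and Inequality Metrics

For $\alpha\in(0,1)^K$, the welfare of $u$ is $\sum_k(u_k/M)^{\alpha_k}$. PRA starts from zero and gives each successive item to a group with the largest marginal welfare.

**Definition 1 (Atkinson index [3]).** For $\beta>0$, let $f(s)=s^{1-\beta}/(1-\beta)$, or $f(s)=\ln s$ if $\beta=1$. Put $E(y)=f^{-1}\big(\frac1K\sum_kf(y_k)\big)$. The Atkinson index is $A_\beta(u)=1-E(y)/\mu(y)$.

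For $\beta\in(0,1)$, this is the metric used in [1].

**Definition 2 (Generalized Gini index [4]).** Let $\omega_1\le\dots\le\omega_K$ be rational weights with sum zero, not all zero. Define
$$G_\omega(u)=\frac{\sum_j\omega_j\,y_{(j)}}{\sum_jy_j}.$$
The *spread* $\rho$ is the ratio of the largest to the smallest positive increment $\omega_{j+1}-\omega_j$.

The Gini index has $\omega_j=(2j-K-1)/K$ and $\rho=1$. The relative range $(y_{(K)}-y_{(1)})/\mu$, which measures departure from statistical parity, also has $\rho=1$. The Bonferroni index has $\rho\le K$, and the S-Gini index with integer parameter $c\ge2$ has $\rho\le K^c$.

### 2.3 Problem Definition

Given a metric, we seek $\alpha$ such that the output of PRA is feasible and minimizes that metric over $\mathcal U$. Our main result solves this problem for both families.

**Theorem 1.** *In the setting of Section 2.1, one can compute a rational $\alpha\in(0,1)^K$ such that PRA, under every tie-breaking rule, returns an allocation in $\mathcal U$ that exactly minimizes*

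*(a) $A_\beta$, for any given $\beta>0$, using $O(MK^2\log K)$ real operations;*

*(b) $G_\omega$, for any given weights of spread $\rho$, in deterministic time $M^{O(\log^2K\,\log(n\rho))}$ times a polynomial in the bit length of the input.*

In (a), arithmetic, comparisons, powers and logarithms have unit cost, as they do in PRA itself. Part (b) counts bit operations. When agents are listed explicitly and $\rho\le n^{O(1)}$, its bound is $n^{O(\log^3n)}$ times a polynomial in the input length.

## 3 Framework with Optimal Fairness

### 3.1 Determination of $\alpha$ for Indivisible Items

Once an integer target is known, calibration is simple.

**Lemma 1.** *Let $u$ be a positive integer vector with sum $M$, and set $\alpha_k=u_k/(2M^2)$. Then $u$ is the unique integer allocation of maximum welfare, and PRA returns it under every tie-breaking rule.*

Lemma 1 is an integer counterpart of [1, Theorem 2], and it applies to a minimizer of any metric over $\mathcal U$. The remaining task is to find that minimizer.

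### 3.2 Optimality under Atkinson Inequality

For $\theta\ge0$, consider the separable concave function
$$H_\theta(u)=\sum_k\big(f(y_k)-\theta y_k\big).$$

**Lemma 2.** *There is $\theta^*>0$ such that every maximizer of $H_{\theta^*}$ over $\mathcal U$ minimizes $A_\beta$ over $\mathcal U$.*

We do not know $\theta^*$, so Algorithm 1 sweeps all values of $\theta$. A *transfer* moves one item between two groups while staying in $\mathcal U$. It is *upward* if the receiving group is strictly larger. The change in $H_\theta$ under an upward transfer is a strictly increasing affine function of $\theta$. We call its zero the *time* of the transfer.

> **Algorithm 1: Calibration for the Atkinson index**
> 1. Starting from $u=a$, greedily compute a maximizer $u$ of $H_0$ over $\mathcal U$, and record it.
> 2. While an upward transfer exists, perform one with the smallest time, and record the result.
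> 3. Let $u^*$ be a recorded allocation with the smallest $A_\beta$.
> 4. Return $\alpha=u^*/(2M^2)$.

The algorithm makes at most $M(K-1)$ transfers, and it yields Theorem 1(a).

### 3.3 Optimality Gap of the Divisible Calibration

Call $\alpha$ a *divisible calibration* if $\alpha_k(n_k/n)^{\alpha_k-1}$ is the same for all $k$. This is the condition assumed in [1, Theorem 3]. The bound stated there is the Atkinson index of the allocation that rounds all quotas $Mn_k/n$ down and gives the remainder to the smallest group.

**Proposition 1.** *Take $\lambda_1=1/2$ and $\lambda_2=2$.*

*(i) There is a two-group instance on which, for every divisible calibration and every $\beta\in(0,1)$, PRA exceeds the bound of [1, Theorem 3].*

*(ii) There is an instance with two groups and two partitions on which no single $\alpha$ lets PRA minimize $A_\beta$, or the Gini index, on both partitions.*

*(iii) For every $\beta>0$ and infinitely many $K$, there is an instance on which every divisible calibration yields at least $(K-1)/28$ times the minimum Atkinson index and the minimum Gini index. Both minima are positive.*

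Thus the bound in [1] does not hold as stated. The allocation of Theorem 1(a) does satisfy it whenever the rounded allocation defining the bound is feasible. Part (ii) explains why we use one parameter vector per partition, whereas [1] uses one for all partitions.

## 4 Optimality for Generalized Gini Metrics

### 4.1 Reduction to an Ordered Sum

Scale $\omega$ so that its smallest positive increment is $1$. Fix a rational $\gamma\in[0,\omega_K]$. Let $D$ be the product of $\prod_kn_k$ and a common denominator of $\gamma$ and the weights. Put $\varepsilon=1/(4KMD)$.

Extend the weights by $\omega_j=\omega_1$ for $j<1$ and $\omega_j=\omega_K$ for $j>K$. Define
$$v_j=\omega_j-\gamma+\varepsilon j,\qquad w_j=\frac{v_j+v_{j+1}}2,\qquad F(u)=\sum_{j=1}^Kv_j\,y_{(j)} .$$
Both $(v_j)$ and $(w_j)$ are strictly increasing.

**Lemma 3.** *Minimizing $G_\omega$ over $\mathcal U$ reduces to minimizing $F$ over $\mathcal U$ for polynomially many values of $\gamma$, each of polynomial bit length.*

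We assume $|\mathcal U|>1$, since otherwise there is nothing to compute.

### 4.2 Slots and Prices

The *allowed values* of group $k$ are the numbers $x/n_k$ with integer $a_k\le x\le b_k$. The allowed values of all groups form the *grid*, which has at most $M^2$ points.

A *slot* of group $k$ is an interval $[l,r)=[(x-1)/n_k,\,x/n_k)$ with $a_k<x\le b_k$. Slots of different groups are distinct objects, even if they are equal as intervals.

Fix a minimizer $u$ of $F$. The slot above is *filled* if $x\le u_k$ and *empty* otherwise; this is its *status*. It is *movable* if $x\in\{u_k,u_k+1\}$. Let
$$q(s)=|\{k:y_k\le s\}|,$$
and let $\Phi$ be an antiderivative of $s\mapsto w_{q(s)}$. Then $\Phi$ is convex and piecewise linear, with a kink at every $y_k$. The *price* of a slot $I=[l,r)$ is
$$g(I)=\Phi(r)-\Phi(l).$$
For a set of slots, $g$ denotes the sum of their prices.

Set $B(q,0)=0$, and for integers $p\ge1$ set
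$$B(q,p)=\sum_{j=1}^p(w_q-v_{q+1-j}),\qquad B(q,-p)=\sum_{j=1}^p(v_{q+j}-w_q).$$
All summands are positive.

**Lemma 4 (Exchange).** *Let $P$ be a set of filled movable slots and $Q$ a set of equally many empty movable slots, all belonging to distinct groups. Let $\delta=\sum_{J\in Q}\mathbf 1_J-\sum_{I\in P}\mathbf 1_I$. Then*
$$g(Q)-g(P)\ge\int B(q(s),\delta(s))\,ds.\tag{1}$$
*Moreover, for all integers $q$ and $\eta\ge1$,*
$$B(q,2\eta)+B(q,-2\eta)\ge\eta\,(w_{q+\eta}-w_{q-\eta}).\tag{2}$$

**Lemma 5 (Threshold).** *There is $\tau\ne0$ such that filled slots have price at most $\tau$ and empty slots have price at least $\tau$. A filled slot and an empty slot of equal price are both movable and are equal as intervals. Moreover, $\Phi$ strictly decreases up to a grid point $t$ and strictly increases after it, tending to infinity in both directions.*

We make three normalizations.

1. We assume $\tau>0$. Otherwise, replace $(u,a,b,v_j)$ by $(-u,-b,-a,-v_{K+1-j})$, with total $-M$. This reflection preserves $F$, swaps filled and empty slots, and negates prices. Lemmas 4 and 5 carry over, and the structural arguments below do not use the signs of the allowed values.
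2. Among slots that are equal as intervals, the filled ones belong to the groups with the smallest indices. By Lemma 5, this can be arranged by swapping the shares of groups, which preserves feasibility, $F$ and $\Phi$.
3. We take $\Phi(t)=0$.

### 4.3 Short Descriptions of an Optimum

Define the *height* $h(s)=\lfloor2\Phi(s)/\tau\rfloor$ and the *windows*
$$W_i^-=\{s<t:h(s)=i\},\qquad W_i^+=\{s\ge t:h(s)=i\}.$$
Heights settle the status of most slots:
$$h(r)-h(l)\le1\ \Rightarrow\ \text{filled},\qquad h(r)-h(l)\ge3\ \Rightarrow\ \text{empty}.\tag{3}$$
Indeed, the price is below $\tau$ in the first case and above $\tau$ in the second.

Every remaining slot has $r>t$. It therefore belongs to a *cell*
$$C_i^\sigma=\{[l,r):\ l\in W_{i-1}^\sigma,\ r\in W_{i+1}^+\},\qquad i\ge1,\quad\sigma\in\{+,-\}.$$
All slots of $C_i^\sigma$ contain the nonempty interval $W_i^+$. Hence each group has at most one slot in a cell. Cells with $i\le0$ are taken to be empty.

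The *core* of $C_i^-$ is the whole cell. The core of $C_i^+$ consists of its slots that are at least as long as some empty slot of the cell and at most as long as some filled slot of the cell. Outside the core, two length thresholds determine the status.

**Lemma 6.** *Every core slot is movable.*

We now describe the cores to a polynomial-time *decoder*. The decoder sees the instance and some *advice*, but does not see $u$. Advice is measured in *words* of $O(\log M)$ bits, each of which can name a group, a grid point or a count. A *guess* for a cell assigns a status to each core slot, and its *error* is the number of wrong assignments.

**Lemma 7 (Refinement).** *There is a number $N=O(\log(n\rho))$, $N\geq1$, with the following property. Suppose the decoder knows:*

- *the grid points of the windows of heights $i-1$ and $i+1$;*
- *the cores of the six cells with indices $i-2$, $i$, $i+2$, and guesses for them with error at most $d$ each, where $8N\le d\le K$;*
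- *the status of every non-core slot with an endpoint of height $i-1$ or $i+1$.*

*Then $O(N)$ words of advice suffice to compute a guess for $C_i^\sigma$ with error at most $d/2$.*

The idea is to estimate prices from the current guesses. If the estimates misordered slots in many separate parts of a cell, an exchange between two of those parts would improve $u$. Repeating the refinement $O(\log K)$ times gives the structural result.

**Lemma 8 (Candidate sets).** *A family $\mathcal F$ of subsets of $[K]$ can be computed within the time bound of Theorem 1(b) such that, for some minimizer of $F$ and some ordering of the groups:*

1. *every prefix of the ordering belongs to $\mathcal F$;*
2. *each group's share is either at most all earlier shares or at least all earlier shares.*

### 4.4 Dynamic Programming over Candidate Sets

Algorithm 2 builds the sorted share vector from the inside outward. A state $(A,j,s^-,s^+,m)$ records that the groups in $A\in\mathcal F$ occupy ranks $j,\dots,j+|A|-1$. Their smallest and largest shares are $s^-$ and $s^+$, and they hold $m\le M$ items.

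> **Algorithm 2: Minimization of $F$**
> 1. Compute $\mathcal F$.
> 2. For each $\{k\}\in\mathcal F$, rank $j\in[K]$ and allowed value $s$ of $k$, create the initial state $(\{k\},j,s,s,n_ks)$ with cost $v_js$.
> 3. From $(A,j,s^-,s^+,m)$, allow the addition of a group $k\notin A$ with $A\cup\{k\}\in\mathcal F$ and an allowed value $s$ of $k$, provided $m+n_ks\le M$:
>    - at rank $j-1\ge1$, if $s\le s^-$, with cost $v_{j-1}s$;
>    - at rank $j+|A|\le K$, if $s\ge s^+$, with cost $v_{j+|A|}s$.
> 4. Return the allocation on a cheapest path to a state with $A=[K]$ and $m=M$.

Algorithm 2, combined with Lemmas 1 and 3, yields Theorem 1(b).

## 5 Related Work

**Inequality minimization.** For general valuations, minimizing the Atkinson index [5] or the Gini index [6] is NP-hard. Our algorithms use the fact that the items in a partition are identical. Gupta, Moondra and Singh [7] study approximate portfolios for ordered norms when identical jobs are assigned to machines of different speeds. Echenique, Mekonnen and Yenmez [8] find selections that are optimal for all Schur-concave indices of *additive* deviations from a target. For per-capita shares, unequal group sizes produce unequal step lengths, and their result does not apply.

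**Apportionment.** Divisor methods minimize population-weighted generalized entropy indices [9]. In that setting the mean is fixed and the objective is separable. Pretolani [10] minimizes the population-weighted Gini index among quota allocations through quadratic knapsack. The metrics here, following [1], give each group equal weight. We know of no earlier exact subexponential algorithm for generalized Gini indices in this model. The idea behind Lemma 1, choosing weights that make a target optimal, appears in weighted Nash welfare [11] and in inverse optimization for divisor methods [12].

**Algorithmic techniques.** Section 3.2 adapts the parametric approach of Katoh and Ibaraki to quasiconcave and minimum-variance problems [13, 14]. Lemma 3 is the usual linearization of a ratio [15]. Algorithm 2 is a Held–Karp dynamic program [16] restricted to a small family of sets. Dynamic programming over briefly described sets has also been used in scheduling [17]. Describing a set by short successive fingerprints is in the spirit of Kleitman and Winston [18]. The new ingredients are the exchange argument in Lemma 7 and the resulting family in Lemma 8.

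## 6 Conclusion

With one parameter vector per partition, PRA can attain the exact integer minimum of every Atkinson index and every generalized Gini index under diversity and box constraints. The parameters are computable in polynomially many real operations for the first family. For the second, they are computable in time quasi-polynomial in the number of agents when the spread is polynomially bounded. The second algorithm is a complexity result and is not intended for practical use. It remains open whether it can be made polynomial, and whether the dependence on the spread can be removed.

## Appendix A: Formal Proofs

### A.1 Proofs for Section 3

**Proof of Lemma 1.** The marginal welfare of the $x$-th item of group $k$ is
$$\int_{x-1}^x\frac{\alpha_k}{s}\Big(\frac sM\Big)^{\alpha_k}ds.$$
The integrand is decreasing and convex. For $x=u_k+1\le M$, the integral is less than $\alpha_k/u_k=1/(2M^2)$. For $x=u_k$, convexity shows that it is at least
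$$\frac1{2M^2}\cdot\frac{u_k}{u_k-1/2}\cdot\Big(\frac{u_k-1/2}M\Big)^{\alpha_k}.$$
The logarithm of the second factor exceeds $1/(2u_k)\ge1/(2M)$. Using $\ln z\le z/e$, the logarithm of the third factor is at least $-\alpha_k\ln(2M/u_k)\ge-1/(eM)$. So this marginal exceeds $1/(2M^2)$.

The $M$ largest marginals are therefore exactly the first $u_k$ of each group $k$, and they are strictly larger than all others. Both claims follow. ∎

**Proof of Lemma 2.** Let $u^*$ minimize $A_\beta$, let $\mu^*$ be its mean share, and put $\zeta=1-A_\beta(u^*)>0$. Every feasible allocation satisfies $E(y)\le\zeta\mu(y)$.

Set $\theta^*=\zeta f'(\zeta\mu^*)>0$. The concave function $s\mapsto f(\zeta s)-\theta^*s$ is maximized at $s=\mu^*$. Hence, for every $u\in\mathcal U$,
$$\frac{H_{\theta^*}(u)}K=f(E(y))-\theta^*\mu(y)\le f(\zeta\mu(y))-\theta^*\mu(y)\le f(\zeta\mu^*)-\theta^*\mu^*=\frac{H_{\theta^*}(u^*)}K .$$
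For a maximizer of $H_{\theta^*}$, the first inequality is an equality. Since $f$ is strictly increasing, $E(y)=\zeta\mu(y)$, so the maximizer minimizes $A_\beta$. ∎

**Proof of Theorem 1(a).** We use two standard facts about separable concave maximization over $\mathcal U$ [19]. The greedy algorithm is optimal, and an allocation is optimal if and only if no transfer improves it.

Suppose that the current allocation maximizes $H_\theta$. Every upward transfer then has time at least $\theta$. Let $\theta'$ be the smallest such time, or $\infty$ if there is no upward transfer. The gain from any other transfer is nonincreasing in the parameter. The current allocation therefore stays optimal on $[\theta,\theta']$. The chosen transfer has zero gain at $\theta'$, so its result is also optimal there.

Number the groups in nondecreasing order of size. Each upward transfer increases the integer $\sum_kku_k\in[M,KM]$, so there are at most $M(K-1)$ transfers. The recorded allocations thus include a maximizer of $H_\theta$ for every $\theta\ge0$. By Lemma 2, they include a minimizer of $A_\beta$.

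Keep the transfer times in a balanced search tree. Each transfer changes $O(K)$ of them, and evaluating $A_\beta$ takes $O(K)$ operations. The total is $O(MK^2\log K)$. Lemma 1 completes the proof. ∎

**Proof of Proposition 1.** Put $\xi_k=Mn_k/n$, $e_k=1-\alpha_k$ and $\kappa_k=\alpha_k(n_k/n)^{\alpha_k-1}$. The marginal welfare of item $x$ for group $k$ is $\kappa_kZ_k(x)/M$, where
$$Z_k(x)=\int_{x-1}^x(\xi_k/s)^{e_k}\,ds.$$
Jensen's inequality gives the following bounds, the upper one for $x\ge2$:
$$\Big(\frac{\xi_k}{x-1/2}\Big)^{e_k}\le Z_k(x)\le\Big(\xi_k\ln\frac x{x-1}\Big)^{e_k}.\tag{4}$$
Under a divisible calibration the $\kappa_k$ are equal, so PRA selects the $M$ largest values $Z_k(x)$.

*(i)* Take $(n_1,n_2)=(14300,985700)$ and $M=100$. Then $\xi=(1.43,98.57)$ and $\mathcal U=\{(1,99),(2,98)\}$. Since $1.43\ln2<0.992$, inequality (4) shows that $Z_1(x)>1$ exactly for $x=1$, and $Z_2(x)>1$ exactly for $x\le99$. So PRA returns $(1,99)$.

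For two groups, the Atkinson and Gini indices are strictly increasing in $y_{(2)}/y_{(1)}$. This ratio exceeds $1.43$ at $(1,99)$ and is below $1.41$ at $(2,98)$. The bound of [1, Theorem 3] equals $A_\beta(2,98)$, so it is violated.

*(ii)* Add a second partition with $10^4$ items. Its unique optimum is $(143,9857)$. For PRA to return it, item $144$ of group 1 cannot have a larger marginal than item $9857$ of group 2. Hence
$$\kappa_1(143/143.5)^{e_1}\le\kappa_2(9857/9856)^{e_2}.$$
Similarly, returning $(2,98)$ on the first partition requires
$$\kappa_1(1.43\ln2)^{e_1}\ge\kappa_2(98.57/98.5)^{e_2}.$$
These conditions are incompatible, because $1.43\ln2<143/143.5$ and $9857/9856<98.57/98.5$.

*(iii)* Let $m$ be a positive multiple of $4$, and let $K=2m+1$. Take $m$ groups of relative size $1$, $m$ groups of relative size $4$, and one group of relative size $4m$. Let $M=9m(T+1/4)$ for a large integer $T$, and multiply the relative sizes by $2M$. The quotas are $T+1/4$, $4T+1$ and $4mT+m$.

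Since $(T+1/4)\ln(1+1/T)<1$, we have $Z_k(x)>1$ exactly when $x\le\lfloor\xi_k\rfloor$. PRA therefore assigns all rounded-down quotas and then $m/4$ further items. Measure shares per unit of relative size. They all lie in $[T,T+m]$. At least $3m/4$ of them equal $T$, and at least $m$ are $T+1/4$ or more.

For large $T$, another feasible allocation gives share $T+9/16$ to the largest group and share $T$ to all others. For nonconstant shares in $[T,T+m]$, as $T\to\infty$,
$$\text{Gini}=(1+o(1))\frac{\sum_{i<j}|y_i-y_j|}{K^2T},\qquad A_\beta=(1+o(1))\frac{\beta\sum_{i<j}(y_i-y_j)^2}{2K^2T^2}.$$
The ratios between PRA's allocation and the alternative are asymptotically at least
$$\frac{3m^2/16}{9m/8}=\frac m6\qquad\text{and}\qquad\frac{3m^2/64}{81m/128}=\frac{2m}{27}.$$
Both exceed $m/14=(K-1)/28$. The minima are positive because some quotas are not integers. ∎

### A.2 Proofs for Section 4

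**Proof of Lemma 3.** The values of $\sum_j(\omega_j-\gamma)y_{(j)}$ are multiples of $1/D$. The extra term $\varepsilon\sum_jjy_{(j)}$ lies in $(0,\varepsilon KM]\subset(0,1/D)$. A minimizer of $F$ therefore minimizes the unperturbed sum. So it decides whether $\min G_\omega\le\gamma$, and it is a witness if the answer is yes.

Let $D_0$ be the product of $\prod_kn_k$ and a common denominator of the weights. The values of $G_\omega$ lie in $[0,\omega_K]$ and are fractions with denominator at most $D_0M$. Distinct values differ by at least $(D_0M)^{-2}$. Start with any feasible allocation and bisect on $\gamma$, keeping the latest witness, until the interval is shorter than this gap. The allocation kept is optimal. ∎

**Proof of Lemma 4.** Emptying $P$ and filling $Q$ gives a feasible allocation $u'$, whose counting function is $q-\delta$. Since $y_{(j)}>s$ exactly when $j>q(s)$,
$$F(u')-F(u)=\int\sum_{j=1}^Kv_j\big(\mathbf 1[j>q-\delta]-\mathbf 1[j>q]\big)\,ds=\int\big(w_q\delta-B(q,\delta)\big)\,ds.$$
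The left side is nonnegative and $\int w_q\delta\,ds=g(Q)-g(P)$. This proves (1).

For (2), we have
$$B(q,2\eta)+B(q,-2\eta)=\sum_{j=1}^{2\eta}(v_{q+j}-v_{q+1-j}).$$
All terms are positive. Each of the last $\eta$ terms is at least $v_{q+\eta+1}-v_{q-\eta}\ge w_{q+\eta}-w_{q-\eta}$. ∎

**Proof of Lemma 5.** Within a group, prices are nondecreasing from left to right. They increase strictly between consecutive slots whose common endpoint is a kink of $\Phi$. In particular, a group's filled slots are strictly cheaper than its empty slots.

Let $I$ be filled and $J$ empty, in different groups. Let $I'$ be the last filled slot of $I$'s group and $J'$ the first empty slot of $J$'s group. By (1),
$$g(I)\le g(I')\le g(J')\le g(J).$$
The middle inequality is strict unless $I'$ and $J'$ are equal as intervals. If they are equal, both endpoints of that interval are shares, and hence kinks. Then $g(I)=g(J)$ forces $I=I'$ and $J=J'$. This proves the assertion about equal prices.

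Let $\tau$ be the largest price of a filled slot. Each of $w_0,\dots,w_K$, and each price, is a multiple of $1/(2D)$ plus a perturbation in $\big(0,\varepsilon(K+\tfrac12)\big]\subset\big(0,1/(2D)\big)$. None of these numbers is zero, so $\tau\ne0$.

Finally, $\omega_1\le-1/D$ and $0\le\gamma\le\omega_K$ give $w_0<0<w_K$. The slope of $\Phi$ is nondecreasing, never zero, and changes only at shares. This gives the asserted shape. ∎

**Proof of Lemma 6.** Consider first a slot $[l,r)$ of $C_i^-$, so $l<t<r$. Its predecessor in its group, if there is one, has negative price and is filled. Its successor, if there is one, starts at $r$ and is longer than $r-t$. By convexity, the successor's price exceeds $\Phi(r)-\Phi(t)$, which is at least $\tau$ because $h(r)\ge2$. So the successor is empty, and the slot is movable whatever its status.

Now consider $C_i^+$. Its slots have a common point and lie where $\Phi$ is increasing.

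Suppose a filled core slot $I$ is not movable. Then its successor $I^+$ is filled. Choose an empty slot $J$ of the cell that is no longer than $I$. The slot $I^+$ starts strictly to the right of the start of $J$ and is at least as long. Hence $g(I^+)\ge g(J)$. Since the two intervals differ, this contradicts Lemma 5.

Suppose an empty core slot $J$ is not movable. Then its predecessor $J^-$ is empty. Choose a filled slot $I=[l,r)$ of the cell that is at least as long as $J$. The slot $J^-$ ends strictly before $r$, so
$$g(J^-)\le\Phi(r)-\Phi(r-|J|)\le g(I).$$
Again the intervals differ, which contradicts Lemma 5. ∎

**Proof of Lemma 7.** We will find $S=O(\log(n\rho))$, depending only on $n$ and $\rho$, and take $N=2S+1$. Put
$$\eta=\lfloor d/(8N)\rfloor\ge1,\qquad p=2\eta.$$

*Step 1: estimating $q$.* Let $W$ be the convex hull of the grid points in $W_{i-1}^\sigma$ or in $W_{i+1}^+$. We have
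$$q(s)=|\{k:a_k/n_k\le s\}|-|\{\text{filled slots containing }s\}|.$$
So the jumps of $q$ in $W$ depend only on the instance and on the slots with an endpoint in $W$. Each such slot either has known status or lies in one of the six cores.

Using the guesses, the decoder obtains a step function $\hat q$ on $W$, up to an additive constant. A wrongly guessed slot has at most one endpoint in $W$. Thus $q-\hat q$ has total variation at most $6d$ on $W$.

Scan $W$ from left to right. Start a new piece whenever $q-\hat q$ differs by more than $\eta$ from its value at the start of the current piece. There are at most $1+6d/\eta\le1+96N$ pieces. The advice gives the first grid point of each piece and the value of $q$ there. The decoder shifts $\hat q$ on each piece to match that value. It obtains $\tilde q$ with $|\tilde q-q|\le\eta$ on $W$.

*Step 2: estimating prices.* By integrating $w_{\tilde q(s)}$ on the two windows, the decoder computes estimates $\tilde g$ of the core prices, up to a common additive constant. Define the measure
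$$\nu(X)=\int_X\big(w_{q(s)+\eta}-w_{q(s)-\eta}\big)\,ds .$$
Its density is positive and bounds $|w_{\tilde q}-w_q|$.

Let $I$ and $J$ be core slots. Let $X$ be an interval containing both left endpoints, and $Y$ an interval containing both right endpoints. Then
$$\big|(g(J)-g(I))-(\tilde g(J)-\tilde g(I))\big|\le\nu(X)+\nu(Y).\tag{5}$$
Order the core by $\tilde g$, breaking ties by group index.

*Step 3: witnesses.* Each core slot $[l,r)$ has two *levels*, $\Phi(l)$ and $\Phi(r)-\tau$. Sort the distinct levels of all core slots. A *range* is a set of consecutive levels. Its *block* consists of the core slots with both levels in the range.

A *witness* in a range consists of a set $P$ of $p$ filled slots and a set $Q$ of $p$ empty slots of its block, such that all of $Q$ precedes all of $P$ in the estimated order. Let $X$ and $Y$ be the convex hulls of the left and right endpoints of these $2p$ slots. The *size* of the witness is $\Delta=\nu(X)+\nu(Y)$. By (5),
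$$g(Q)-g(P)\le p\Delta.\tag{6}$$

The slots of a witness cannot all be equal as intervals. If they were, the tie-breaking rule and normalization 2 would place the filled ones first. Hence $\Delta>0$. Since $\Phi$ is injective on each window, it also follows that a range with only one level contains no witness.

We claim that at most $S=O(\log(n\rho))$ pairwise disjoint ranges can contain witnesses. Take one witness from each of several disjoint ranges, and number them in increasing order of level. Write $P_j,Q_j,X_j,Y_j,\Delta_j$ for their data. The intervals $Y_j$ are disjoint and move to the right. The intervals $X_j$ are disjoint, and move to the right if $\sigma=+$ and to the left if $\sigma=-$. Every $X_j$ lies to the left of every $Y_{j'}$.

Fix $j_1<j_2$. Consider the exchange that empties $P_{j_1}$ and fills $Q_{j_2}$, and the exchange that empties $P_{j_2}$ and fills $Q_{j_1}$. Lemma 4 applies to both, because core slots are movable and belong to distinct groups.

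Let $j_1<j<j_2$. Every point of $X_j\cup Y_j$ lies in all slots of one of the witnesses $j_1,j_2$ and in no slot of the other. At such a point, one exchange has $\delta=p$ and the other has $\delta=-p$. Adding the two instances of (1), and using (2), (6) and $B\ge0$, gives
$$p(\Delta_{j_1}+\Delta_{j_2})\ge\eta\sum_{j_1<j<j_2}\Delta_j .$$
Since $p=2\eta$,
$$\sum_{j_1<j<j_2}\Delta_j\le2(\Delta_{j_1}+\Delta_{j_2}).\tag{7}$$
Consequently, at most nine of the sizes lie in any interval $[z,2z)$. If there were ten, applying (7) to the first and last would give $8z<8z$.

It remains to bound the possible sizes. Each increment of $(w_j)$ either equals $\varepsilon$ or lies in $[1/2,2\rho]$. Since $2\eta\le K$, the density of $\nu$ lies in $[\varepsilon,K\varepsilon]\cup[1/2,2K\rho]$. It is constant between consecutive grid points. Distinct grid points are at least $1/n^2$ apart, and the grid spans a length of at most $M$. Using $K\le M\le n$, every size lies in
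$$[\varepsilon/n^2,\ \varepsilon n^2]\ \cup\ [1/(2n^2),\ 2\rho n^2].$$
This set is covered by $O(\log(n\rho))$ intervals of the form $[z,2z)$. The claim follows.

*Step 4: the new guess.* Scan the levels in increasing order, and close a range as soon as it contains a witness. By the claim, this produces at most $S$ closed ranges, possibly followed by one range without a witness. Split each closed range into its last level and the remaining levels. We obtain at most $2S+1=N$ ranges, none of which contains a witness.

In each of the two windows, a range corresponds to an interval of grid points. The advice lists these intervals and the number of filled slots in each block. This takes $O(N)$ words.

If the two levels of a slot lie in different ranges, the decoder knows which level is larger. It then knows the sign of $g-\tau$, and hence the status. Within each block, it declares the advised number of earliest slots to be filled.

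In a block, this rule misses as many filled slots as it wrongly includes empty ones. If it missed $p$ or more, the block would contain a witness. So each block contributes fewer than $2p$ errors, and the total error is at most $2pN=4\eta N\le d/2$. ∎

**Proof of Lemma 8.** Fix a height $i\ge0$ and put $R=\lceil\log_2K\rceil$. We first show that $O(R^2N)$ words determine the status of every slot in the cells with indices $i-1$, $i$ and $i+1$.

The advice begins with one bit saying whether to reflect the instance, and with the grid point $t$. For each $i'$ with $|i'-i|\le2R+5$, it gives the extreme grid points of the interval $\{h\le i'\}$, or says that there are none. Only the offsets $i'-i$ are needed, so $i$ itself is not encoded. For each grid point $s$, the decoder now knows $h(s)-i$ if its absolute value is at most $2R+4$, and otherwise knows its sign.

The decoder therefore knows all cells with index within distance $2R+1$ of $i$. A further $O(1)$ words per cell give the core and the statuses outside it. By (3), it also knows the status of every slot that lies in no cell and has an endpoint with height within $2R+2$ of $i$.

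We maintain the following invariant at stage $e=0,1,\dots$: the decoder has guesses with error at most $K/2^e$ for all cells with index within distance $2(R-e)+1$ of $i$. At stage $0$ any guesses will do, since a cell has at most $K$ slots.

While $K/2^e\ge8N$, Lemma 7 takes us to stage $e+1$ at a cost of $O(RN)$ words. By stage $R$ at the latest, $K/2^e<8N$. The advice then lists the $O(N)$ remaining errors in the six target cells. The total is $O(R^2N)$ words, as claimed.

Together with (3), the decoder now knows the status of

- every slot with an endpoint of height $i$;
- every slot $[l,r)$ with $h(l)\le i<h(r)$.

The first kind identifies all groups with $h(y_k)=i$, together with their shares. Indeed, an allowed value is the group's share exactly when the slot before it is filled or absent, and the slot after it is empty or absent.

The second kind identifies $\{k:h(y_k)\le i\}$. The allowed values of group $k$ with height at most $i$ are consecutive. If there are none, then $h(y_k)>i$. Otherwise, the slot just before the first of them is absent or has negative price, so $y_k$ is at least that first value. Hence $h(y_k)\le i$ exactly when the slot just after the last of them is empty or absent. If present, that slot is of the second kind.

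Now order the groups lexicographically by $(\Phi(y_k),y_k,k)$. Since $\Phi$ strictly decreases and then strictly increases, no share lies strictly between two earlier shares. This is property 2, which is unaffected by reflection.

Consider a prefix ending in group $k_0$, and take $i=h(y_{k_0})$. The prefix contains every group whose share has smaller height, and none whose share has larger height. Among the groups of height $i$, it contains those whose share lies in a certain interval of grid points, and those with $y_k=y_{k_0}$ and $k\le k_0$. So $O(1)$ more words allow the decoder to output the prefix.

Let $\mathcal F$ be the family of outputs of the decoder over all advice strings of $O(R^2N)$ words, discarding malformed strings. The decoder uses only rational arithmetic of polynomial bit length, and there are
$$M^{O(R^2N)}=M^{O(\log^2K\,\log(n\rho))}$$
strings. The family contains every prefix, which is property 1. ∎

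**Proof of Theorem 1(b).** Every complete path in Algorithm 2 gives each group an allowed value, uses exactly $M$ items, and fills ranks $1,\dots,K$ in nondecreasing order of share. It therefore describes an allocation in $\mathcal U$, and its cost is the value of $F$ at that allocation.

Conversely, take the minimizer and ordering of Lemma 8. By property 2, inserting the groups in this order at the left or right end produces a sorted list. Use the final positions in this list as ranks. By property 1, all sets encountered belong to $\mathcal F$. The minimizer thus appears as a path, and Algorithm 2 minimizes $F$.

The state graph is acyclic and has $|\mathcal F|\,M^{O(1)}$ states and transitions, so a cheapest path is found within the stated time. Lemma 3 then gives a minimizer of $G_\omega$, and Lemma 1 gives the required $\alpha$. ∎
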